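\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\prox}{\mathrm{prox}}

\title{A Short Convergence Rate Analysis of the Accelerated Forward-Backward Algorithm with Generalized Nesterov Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accelerated forward-backward algorithm (AFBA) minimizes the sum of a smooth and a nonsmooth convex function on $\bR^n$. For momentum parameters built from $t_k=ak^\omega+b$, Lin, Li and Zhang proved that the iterates converge to a minimizer, that the error in the function value is $o(1/k^{2\omega})$, and that the distance between consecutive iterates is $o(1/k^\omega)$. We give a short, self-contained proof of their theorem. It uses one nonincreasing energy and one subsequence. When the energy is centered at a suitable cluster point, it tends to zero along the subsequence, hence along the whole sequence, and the three conclusions follow together. The proof needs only that $t_k\geq1$ for large $k$ and $\limsup_k(t_k-t_{k-1})<\frac12$, so it also covers the general momentum condition of those authors.
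\end{abstract}

\section{Introduction}
This paper concerns the two-term optimization model
\begin{equation}\label{model}
\min_{x\in\bR^n}F(x),\qquad F:=f+g,
\end{equation}
in which $f:\bR^n\to\bR$ is convex and has an $L$-Lipschitz gradient, and $g:\bR^n\to\bR\cup\{+\infty\}$ is proper, lower semicontinuous and convex. Sparse regression, classification and image restoration all lead to models of this form.

The accelerated forward-backward algorithm (AFBA) for \eqref{model} combines a proximal gradient step with the momentum technique of Nesterov \cite{nesterov}. Beck and Teboulle \cite{bt} established its $O(1/k^2)$ rate for the function values. With modified momentum parameters, Chambolle and Dossal \cite{cd} obtained convergence of the iterates, and Attouch and Peypouquet \cite{ap} improved the rate to $o(1/k^2)$. Attouch and Cabot \cite{ac} extended such results to general momentum sequences. Lin, Li and Zhang \cite{llz} studied a scheme with a power parameter $\omega\in(0,1]$. Their main theorem gives convergence of the iterates, an $o(1/k^{2\omega})$ rate for the function values, and an $o(1/k^\omega)$ rate for the distance between consecutive iterates.

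The proofs in \cite{ap,llz} have four stages. A Lyapunov estimate first bounds a weighted series of function values. A summation by parts then bounds a weighted series of squared steps. Next, a rescaled energy, which is monotone only up to summable errors, is shown to converge, and this yields the rates. A last argument shows that the distance to every minimizer converges and applies a lemma of Opial type. More recently, Jang and Ryu \cite{jr} and Bo\c{t}, Fadili and Nguyen \cite{bfn} found another route to convergence of the iterates, which compares two cluster points by means of an averaging lemma; see also \cite{bm}. That argument reaches Nesterov's original parameters, but it does not give the little-$o$ rates.

Here we replace the four stages by one inequality and one subsequence. The inequality shows that an energy is nonincreasing, whichever minimizer it is centered at. It also provides a subsequence along which the part of the energy that measures the rates tends to zero. Moving the center to a cluster point of this subsequence makes the whole energy tend to zero, and this is the entire theorem. The only convergence criterion used is that a monotone sequence has the same limit as any of its subsequences. We need no summation by parts, no lemma on almost monotone or averaged sequences, no Opial lemma and no theory of nonexpansive operators.

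The ingredients have earlier sources. The two estimates that we add together are those of \cite{bt,cd}. The resulting energy is a discrete form of one used by Attouch, Peypouquet and Redont \cite[Remark 2.6]{apr}, and related discrete energies appear in \cite{aad}. Centering at a cluster point is the classical argument for Fej\'er monotone sequences \cite[Chapter 5]{bc}. In \cite{llz} it is applied to the distance alone, after the rates have been proved. In the opposite order, He, Huang, Xiao and Fang \cite[Section 4.3]{hhxf} first prove that the iterates of an augmented Lagrangian method converge, and then use this to obtain little-$o$ rates. Our contribution is to apply the cluster point argument to the whole energy before either conclusion is known, under a hypothesis on the momentum that is immediate to check. We have not seen this proof elsewhere.

Section \ref{sec_afba} describes the algorithm and the momentum scheme. Section \ref{sec_main} states and proves the theorem, and section \ref{sec_conclusion} concludes.

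\section{Accelerated forward-backward algorithm}\label{sec_afba}
We assume throughout that the set $S$ of minimizers of $F$ is nonempty, write $F_*:=\min F$, and fix $\beta\in(0,\frac1L]$. The forward-backward operator is
\begin{equation}\label{def_T}
Ty:=\prox_{\beta g}(y-\beta\nabla f(y))
=\argmin_{u\in\bR^n}\left\{\|u-y+\beta\nabla f(y)\|^2+2\beta g(u)\right\},
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. Let $\{t_k\}_{k\geq0}$ be a real sequence with $t_k\neq0$ for $k\geq1$. Starting from arbitrary $x^0,x^1\in\bR^n$, AFBA computes
\begin{equation}\label{alg}
y^k=x^k+\frac{t_{k-1}-1}{t_k}(x^k-x^{k-1}),\qquad x^{k+1}=Ty^k,\qquad k\geq1.
\end{equation}
By \eqref{def_T}, the value $F(x^k)$ is finite for $k\geq2$.

The generalized Nesterov momentum scheme of \cite{llz} is
\begin{equation}\label{scheme}
t_k=ak^\omega+b,\qquad k\geq0,
\end{equation}
where $\omega\in(0,1]$, $a>0$, and $b$ is any real number for which $t_k\neq0$ for all $k\geq1$. The choice $\omega=1$, $a<\frac12$, $b=1$ is the scheme of Chambolle and Dossal.

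\section{Convergence and convergence rate analysis}\label{sec_main}
From now on, $\{x^k\}$ and $\{y^k\}$ denote the sequences in \eqref{alg}. The result to be proved is \cite[Theorem 3.1]{llz}.

\begin{theorem}\label{mainthm}
Let $\{t_k\}$ be given by \eqref{scheme}, with either $\omega\in(0,1)$ and $a>0$, or $\omega=1$ and $a\in(0,\frac12)$. Then
\begin{itemize}
\item[$(i)$] $\|x^k-x^{k-1}\|=o(1/k^\omega)$,
\item[$(ii)$] $F(x^k)-F_*=o(1/k^{2\omega})$,
\item[$(iii)$] $\{x^k\}$ converges to a point of $S$.
\end{itemize}
\end{theorem}

We shall deduce it from a theorem on general momentum sequences. The starting point is the standard proximal gradient inequality \cite[Lemma 2.3]{bt}, whose proof we include.

\begin{lemma}\label{lem_prox}
For all $u,y\in\bR^n$,
$$
2\beta F(Ty)+\|Ty-u\|^2\leq2\beta F(u)+\|y-u\|^2.
$$
\end{lemma}
\begin{proof}
Let $\phi(u):=2\beta\left[f(y)+\langle\nabla f(y),u-y\rangle+g(u)\right]+\|u-y\|^2$. By \eqref{def_T}, $Ty$ minimizes $\phi$. Since $\phi-\|\cdot\|^2$ is convex, it follows that $\phi(Ty)+\|Ty-u\|^2\leq\phi(u)$. The Lipschitz continuity of $\nabla f$ and $\beta L\leq1$ give $2\beta F(Ty)\leq\phi(Ty)$, and the convexity of $f$ gives $\phi(u)\leq2\beta F(u)+\|y-u\|^2$.
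\end{proof}

We say that $\{t_k\}$ satisfies \emph{Increment-Condition} if there are $c\in(0,\frac12)$ and an integer $K\geq2$ such that
\begin{equation}\label{cond}
t_{k-1}\geq1\quad\text{and}\quad t_k\leq t_{k-1}+\tfrac12-c\qquad\text{for all }k\geq K.
\end{equation}
Given such $c$ and $K$, for $k\geq K$ and $x^*\in S$ we set
$$
e_k:=2\beta\left(F(x^k)-F_*\right),\qquad d^k:=x^k-x^{k-1},\qquad z^k:=x^k+(t_{k-1}-1)d^k,
$$
$$
W_k:=t_{k-1}^2\left(e_k+c\|d^k\|^2\right),\qquad E_k(x^*):=W_k+(1-c)\|z^k-x^*\|^2.
$$

\begin{proposition}\label{prop_energy}
If $\{t_k\}$ satisfies Increment-Condition, then for every $x^*\in S$ and $k\geq K$,
\begin{equation}\label{energy}
E_{k+1}(x^*)\leq E_k(x^*)-\frac{c}{t_{k-1}}W_k.
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{alg} and the definition of $z^k$,
$$
t_k(y^k-x^k)=(t_{k-1}-1)d^k=z^k-x^k,\qquad t_k(x^{k+1}-x^k)=z^{k+1}-x^k.
$$
Apply Lemma \ref{lem_prox} at $y=y^k$, first with $u=x^k$ and then with $u=x^k+(x^*-x^k)/t_k$. In the second case $2\beta(F(u)-F_*)\leq(1-1/t_k)e_k$, because $F$ is convex and $t_k\geq1$. After subtracting $2\beta F_*$ and multiplying by $t_k^2$, we get
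\begin{align}
t_k^2e_{k+1}+t_k^2\|d^{k+1}\|^2&\leq t_k^2e_k+(t_{k-1}-1)^2\|d^k\|^2,\label{first}\\
t_k^2e_{k+1}+\|z^{k+1}-x^*\|^2&\leq t_k(t_k-1)e_k+\|z^k-x^*\|^2.\label{second}
\end{align}
Adding $c$ times \eqref{first} to $1-c$ times \eqref{second} gives
\begin{equation}\label{sum}
E_{k+1}(x^*)\leq t_k(t_k-1+c)e_k+c(t_{k-1}-1)^2\|d^k\|^2+(1-c)\|z^k-x^*\|^2.
\end{equation}
By \eqref{cond}, we have $(t_{k-1}-1)^2\leq t_{k-1}(t_{k-1}-c)$ and
$$
t_k(t_k-1+c)\leq\left(t_{k-1}+\tfrac12-c\right)\left(t_{k-1}-\tfrac12\right)\leq t_{k-1}(t_{k-1}-c).
$$
Hence the first two terms on the right of \eqref{sum} add up to at most $(1-c/t_{k-1})W_k$.
\end{proof}

The rates and the convergence of the iterates now come from a single choice of $x^*$.

\begin{theorem}\label{generalthm}
If $\{t_k\}$ satisfies Increment-Condition, then $t_{k-1}\|x^k-x^{k-1}\|\to0$, $t_{k-1}^2(F(x^k)-F_*)\to0$, and $\{x^k\}$ converges to a point of $S$.
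\end{theorem}
\begin{proof}
Inequality \eqref{energy}, used with any one $x^*\in S$, shows that $\{z^k\}$ is bounded and that $\sum_{k\geq K}W_k/t_{k-1}<\infty$. Since $t_k=O(k)$ by \eqref{cond}, the series $\sum_{k\geq K}1/t_{k-1}$ diverges, so $\liminf_kW_k=0$. We can therefore choose indices $k_j\to\infty$ and $\bar x\in\bR^n$ with $W_{k_j}\to0$ and $z^{k_j}\to\bar x$. Because $t_{k-1}\geq1$,
\begin{equation}\label{close}
e_k+c\|z^k-x^k\|^2\leq W_k\qquad\text{for all }k\geq K.
\end{equation}
Thus $x^{k_j}\to\bar x$ and $F(x^{k_j})\to F_*$, and lower semicontinuity gives $\bar x\in S$.

Now use \eqref{energy} with $x^*=\bar x$. The sequence $\{E_k(\bar x)\}_{k\geq K}$ is nonincreasing and tends to zero along $\{k_j\}$, so it tends to zero. Hence $W_k\to0$, which gives both rates, and $z^k\to\bar x$, which by \eqref{close} gives $x^k\to\bar x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainthm}]
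We have $t_k\to\infty$. If $\omega=1$, then $t_k-t_{k-1}=a<\frac12$. If $\omega<1$, then $t_k-t_{k-1}\leq a\omega(k-1)^{\omega-1}\to0$. In both cases Increment-Condition holds. Since $t_{k-1}/k^\omega\to a>0$, Theorem \ref{generalthm} gives $(i)$--$(iii)$.
\end{proof}

This completes the proof of the main theorem. We end the section with three remarks on the scope of the argument, none of which is used above.

\begin{remark}[General momentum sequences]
Theorem \ref{generalthm} also contains the general result \cite[Theorem 3.10]{llz}, which has the same conclusions. Its hypothesis, called Momentum-Condition there, requires among other things that $t_k\to\infty$ and that $t_{k-1}<\rho\,[t_{k-1}^2-t_k(t_k-1)]$ for some $\rho>0$ and all large $k$. Choose $c\in(0,\frac12)$ with $2c<1/\rho$. Then, for large $k$,
$$
\left(t_k-\tfrac12\right)^2<t_{k-1}^2-\frac{t_{k-1}}{\rho}+\frac14\leq(t_{k-1}-c)^2,
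$$
and taking square roots gives \eqref{cond}.
\end{remark}

\begin{remark}[Sharper rates for $\omega<1$]
The same estimates yield sharper rates of the kind found by Attouch and Cabot \cite{ac}, by their monotonicity argument. In the setting of Theorem \ref{mainthm}, let $p_k:=e_k+\|d^k\|^2$. Since $1\leq t_{k-1}\leq t_k$ for $k\geq K$, \eqref{first} shows that $\{p_k\}_{k\geq K}$ is nonincreasing, and \eqref{energy} shows that $\sum_{k\geq K}t_{k-1}p_k<\infty$. For $k\geq2K$ we thus have
$$
p_k\sum_{k/2<j\leq k}t_{j-1}\leq\sum_{j>k/2}t_{j-1}p_j\longrightarrow0.
$$
The sum on the left is of order $k^{1+\omega}$. Therefore $F(x^k)-F_*$ and $\|x^k-x^{k-1}\|^2$ are both $o(1/k^{1+\omega})$.
\end{remark}

\begin{remark}[Hilbert spaces]
Theorem \ref{mainthm} is stated in $\bR^n$, as in \cite{llz}, and we used finite dimension only to extract $\bar x$. In a Hilbert space the iterates need not converge in norm \cite[Corollary 5.3]{btung}. Proposition \ref{prop_energy} still holds there, and it gives the rates and weak convergence if we compare two energies, a device used in \cite{bcn}. With $p_k=e_k+\|d^k\|^2$,
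$$
\frac{E_k(x^*)}{1-c}=t_{k-1}^2e_k+\|z^k-x^*\|^2+\frac{c}{1-c}\,t_{k-1}^2p_k.
$$
This sequence converges. So does the one with $c/2$ in place of $c$, because \eqref{cond} also holds for $c/2$. Subtracting the two shows that $t_{k-1}^2p_k$ converges, and its limit is zero because $\liminf_kW_k=0$. This proves the rates. By \eqref{close}, $\|x^k-x^*\|$ then converges for every $x^*\in S$, and by weak lower semicontinuity every weak sequential cluster point of $\{x^k\}$ lies in $S$. Opial's lemma \cite{opial} states that these two properties imply weak convergence to a point of $S$.
\end{remark}

\section{Conclusion}\label{sec_conclusion}
The convergence theorem of Lin, Li and Zhang holds because the energy $E_k(\bar x)$ decreases to zero for a suitable minimizer $\bar x$. Two instances of the proximal gradient inequality give the decrease, and one subsequence identifies the limit. The three terms of the energy then give the rate for the function values, the rate for the distance between consecutive iterates, and the convergence of the iterates. The argument applies to every sequence $\{t_k\}$ that is eventually at least $1$ and whose increments have upper limit less than $\frac12$.

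\end{document}
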